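\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\1}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{\bf Learning Loop-Free Networks from Co-Occurrences\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A co-occurrence observation lists the vertices that a transmission passed
through, but not their order. Rabbat, Figueiredo and Nowak modelled such data
as shuffled samples of a Markov chain and fitted the chain by local search.
This paper asks whether the model can be learned efficiently with a global
guarantee. We treat loop-free chains: those whose network is acyclic, or
equivalently whose samples never repeat a vertex. The topological order is
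unknown. We show that the co-occurrence probabilities of at most four vertices
determine the law of the observations within this class, and do so stably.
Three vertices are not enough, and for chains with cycles no bounded number is
enough. We then give an algorithm that, from independent observations of any
loop-free chain on $n$ vertices, returns a loop-free chain whose co-occurrence
law is within $\epsilon$ of the true one in total variation. Its time and
sample size are polynomial in $n$ and $1/\epsilon$, with large exponents, and
it needs no genericity or separation assumption. Finally, among acyclic
networks without isolated vertices, we characterize those that co-occurrences
determine up to reversal for all transition probabilities. These are recovered
exactly in polynomial time, provided each edge is used with at least
inverse-polynomial probability.
\end{abstract}

\section{Co-Occurrences and the Problem of Order}
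\label{sec:intro}

It is often much easier to see which parts of a network take part in a
transmission than to see the sequence in which they act. Sensors on routers
may lack a common clock, and an assay may identify the proteins in a signalling
pathway without ranking them. Each measurement is then an unordered set of
vertices. Once the sets have been put in order, inferring the network is a
matter of counting, so the order is the whole difficulty.

Rabbat, Figueiredo and Nowak \cite{rfn} proposed to regard each set as a
shuffled trajectory of a Markov chain, and derived exact and Monte Carlo EM
algorithms for its parameters. Their theorems control the progress made in an
iteration. The likelihood is not concave, and they rely on random restarts to
find a good solution. This leaves a basic question. If the data do come from
a shuffled chain, can an efficient algorithm always find a chain that explains
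them?

We answer this question for \emph{loop-free} chains, whose transitions form
an acyclic graph. The class is singled out by the model itself. Paths in
\cite{rfn} have no repeated vertices, and a Markov chain produces such paths
with probability one exactly when it is loop-free. The class covers
feed-forward pathways and randomized loop-free routing toward a destination.
The task is to find a suitable order among the $n!$ orders of the vertices.

One cannot simply estimate the true order, since it need not be identifiable.
Two routers that always work in series can be exchanged, and larger pieces of
a network can sometimes be reversed. More troublesome are chains that are
close to having such symmetries, possibly nested and at many different scales.
The evidence about an ordering decision can then be too weak to detect, while
many decisions together still matter. Our main result,
Theorem~\ref{thm:learn}, is a polynomial-time algorithm that learns every
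loop-free chain in total variation, with no assumption excluding these cases.
It rests on Theorem~\ref{thm:four}, which says that an order fits the entire
distribution if it fits all sets of four vertices. Theorem~\ref{thm:exact}
identifies when the edges themselves can be recovered.

Earlier work on related problems comes from two directions. Gripon and Rabbat
\cite{gripon} gave conditions under which an undirected graph is reconstructed
from the vertex sets of all its three-vertex paths. The other direction
passes through Borodin's theorem \cite{borodin} that the trajectory of a
loop-free chain is a determinantal point process, in general with a
nonsymmetric kernel. Co-occurrence probabilities are therefore principal
minors. Chatterjee, Ghosh, Gurjar and Raj \cite{cggr} showed that irreducible
matrices with equal principal minors differ by cut-transposes and diagonal
similarity. Pemmasani \cite{pemmasani} used this to classify irreducible
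chains with the same law of occupation times. The block reversals in
Section~\ref{sec:guarantees} are the graph form of the cut-transpose, and we
do not claim that symmetry as new.

The closest algorithmic result is that of Aravind et al.\ \cite{aravind}.
They reconstruct a matrix, up to equality of principal minors, from exact
evaluations of the generating polynomial of those minors. They also prove that
minors of order at most four determine the rest, for matrices with nonzero
off-diagonal entries and a rank-one extension property. The kernel of a
loop-free chain need not meet these hypotheses; for instance, it has a zero
entry whenever two vertices occur independently. Moreover, samples do not
supply exact values. The sample-based method of Urschel et al.\
\cite{urschel} concerns symmetric kernels whose nonzero entries are bounded
away from zero. To our knowledge, no polynomial-time guarantee was previously
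available for all loop-free chains.

Our combinatorial tools come from the study of transitive orientations. We use
Gallai's structure theory \cite{gallai}, and the algorithm adapts the vertex
partitioning technique of McConnell and Spinrad \cite{mcconnell}. Comparing
two orientations through the pairs on which they disagree is also a known
device; see \cite{bilt}.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:four} presents
the four-vertex criterion, and Section~\ref{sec:alg} describes the algorithm.
Its guarantees are stated in Section~\ref{sec:guarantees}.
Section~\ref{sec:examples} contains two examples showing the limits of the
criterion, and Section~\ref{sec:disc} discusses what remains open. The three
theorems are proved in the appendices.

\section{Problem Formulation}
\label{sec:model}

Let $S$ be a set of $n\ge2$ vertices, and add two terminals, $0$ and $\infty$.
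A transmission starts at $0$, moves according to a transition matrix $A$,
never returns to $0$, and stops on reaching $\infty$. Thus row $0$ of $A$ is
the initial distribution. The \emph{network} $G$ is the directed graph on
$S\cup\{0,\infty\}$ whose edges are the pairs with $A_{ij}>0$. The chain is
\emph{loop-free} if $G$ is acyclic. We assume that every vertex is visited
with positive probability, since the others play no role. One detail differs
from \cite{rfn}: path lengths are treated there as given, whereas here the
chain decides when to stop.

An observation is the set $Y\subseteq S$ of visited vertices. We write $P$ for
its law, and we are given $T$ independent observations. For $J\subseteq S$
define
\[
p(J)=\Pr[J\subseteq Y],\qquad
t(J)=\frac{p(J)}{\prod_{i\in J}p_i},\qquad
u_{ij}=t(\{i,j\}),
\]
where $p_i=p(\{i\})$; similarly $p_{ij}=p(\{i,j\})$. The array $u$ is
symmetric, and $p_iu_{ij}=\Pr[i\in Y\mid j\in Y]\le1$.

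For a linear order $\prec$ and a set $J=\{j_1\prec\dots\prec j_r\}$, let
\[
m_\prec(J)=u_{j_1j_2}u_{j_2j_3}\cdots u_{j_{r-1}j_r}.
\]
Throughout, $<$ denotes a fixed topological order of $G$, unknown to the
algorithm. The Markov property gives
\begin{equation}
t(J)=m_<(J)\qquad\text{for all }J\subseteq S. \label{eq:product}
\end{equation}

Any order $\prec$ yields a fitted chain. Sort $Y$ by $\prec$, put $0$ in front
and $\infty$ at the end, and let $f_{ij}$ be the probability that $j$
immediately follows $i$. The fitted transition probabilities are $f_{ij}/p_i$,
with $p_0=1$. This chain is loop-free, and it visits $i$ with probability
$p_i$, by induction along $\prec$. We write $P_\prec$ for its co-occurrence
law. Our aim is to find an order for which $\TV(P,P_\prec)$ is small.

\section{Testing an Order Four Vertices at a Time}
\label{sec:four}

If $\prec$ is correct then, given that $j$ is visited, the vertices before $j$
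are independent of those after it. Let $J^{\preceq j}$ and $J^{\succeq j}$ be
the parts of $J$ up to $j$ and from $j$ on, both including $j$. For an order
$\prec$ on a set $W\subseteq S$, define its \emph{defect}
\begin{equation}
D(\prec)=\max_{j\in J\subseteq W,\ |J|\le4}
\left|p(J)-\frac{p(J^{\preceq j})\,p(J^{\succeq j})}{p_j}\right|.
\label{eq:defect}
\end{equation}
The defect involves only $O(n^4)$ probabilities. The next result shows that it
controls all $2^n$ of them.

\begin{thm}\label{thm:four}
Let $P$ be the co-occurrence law of a loop-free chain on $n$ vertices. For
every linear order $\prec$ on $S$,
\[
\TV(P,P_\prec)\le 12\,n^3\sqrt{D(\prec)}.
\]
In particular, two loop-free chains that have the same $p(J)$ for all
$|J|\le4$ have the same co-occurrence law.
\end{thm}

The proof is in Appendix~\ref{app:four}. The bound does not involve the
smallest transition probability or the smallest $p_i$, and $\prec$ may be far
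from every topological order of $G$.

\section{A Refinement Algorithm for Ordering Shuffled Observations}
\label{sec:alg}

The algorithm has two parameters $\rho,\tau\in(0,1]$, with $n^2\tau\le1/4$. Put
\[
\beta=n^2\tau,\qquad \alpha=\rho^3\tau^2/100.
\]
Hats denote quantities computed from the empirical distribution of the
observations. The analysis assumes that
\begin{equation}
|\widehat p(J)-p(J)|\le\alpha\qquad\text{for all }|J|\le4. \label{eq:good}
\end{equation}
By Hoeffding's inequality, this holds with probability at least $1-\delta/2$
for some $T=O(\alpha^{-2}\log(n/\delta))$.

\subsection{Rounding the Pair Statistics}

We keep only the vertices in $S_0=\{i:\widehat p_i\ge2\rho\}$. Retained
vertices have $p_i\ge\rho$, and discarded ones have $p_i\le3\rho$. For
$J\subseteq S_0$, every partial derivative of $p(J)/\prod_{i\in J} p_i$ is at
most $\rho^{-|J|}$ in absolute value on the segment between the true and
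empirical laws. Hence, for distinct $i,j,k\in S_0$,
\begin{equation}
|\widehat u_{ij}-u_{ij}|\le\frac{3\alpha}{\rho^2}\le\frac\tau4,\qquad
|\widehat t(\{i,j,k\})-t(\{i,j,k\})|
+|\widehat u_{kj}\widehat u_{ji}-u_{kj}u_{ji}|
\le\frac{10\alpha}{\rho^3}=\frac{\tau^2}{10},
\label{eq:errors}
\end{equation}
where we also used $u,\widehat u\le1/\rho$.

Next we \emph{round at scale $\tau$}. Sort the numbers $\widehat u_{ij}$
together with $0$, and cut the list at each gap larger than $\tau$. The
\emph{label} $\bar u_{ij}$ is the smallest number in the piece containing
$\widehat u_{ij}$. There are at most $\binom n2$ gaps, so
\begin{equation}
|\bar u_{ij}-u_{ij}|\le\beta,\qquad
\bar u_{ij}\ne0\Rightarrow u_{ij}>\frac\tau2,\qquad
\bar u_{ij}\ne\bar u_{kl}\Rightarrow|u_{ij}-u_{kl}|>\frac\tau2 .
\label{eq:labels}
\end{equation}
Rounding is done once. From here on, approximate equalities between pair
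statistics are exact equalities between labels, which prevents errors from
compounding in the recursion.

The \emph{signed label} $s(k,i)$ is $\bar u_{ki}$ if $k<i$ and $-\bar u_{ki}$
if $i<k$. The algorithm knows its magnitude but not its sign.

\subsection{Propagating Directions}
\label{sec:rule}

Suppose that $s(k,i)$ and $s(k,j)$ are known and unequal. Then $s(i,j)$ is
obtained from the first of the following cases that applies.
\begin{enumerate}
\item If $\bar u_{ij}=0$, then $s(i,j)=0$.
\item If $s(k,i)s(k,j)<0$, then $k$ lies between $i$ and $j$, and the two signs
give their order.
\item Otherwise, name the vertices so that $s(k,j)\ne0$. Declare $j$ to be the
middle of the three if and only if
$|\widehat t(\{i,j,k\})-\widehat u_{kj}\widehat u_{ji}|\le\tau^2/8$. Since we
know on which side of $j$ the vertex $k$ lies, this tells us the side of $i$.
\end{enumerate}

To check the third case, let $\Delta=|t(\{i,j,k\})-u_{kj}u_{ji}|$ and apply
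\eqref{eq:product} and \eqref{eq:labels}. If $j$ is the middle, then
$\Delta=0$. If $i$ is the middle, then
$\Delta=u_{ij}|u_{ki}-u_{kj}|>\tau^2/4$, since $\bar u_{ki}\ne\bar u_{kj}$. If
$k$ is the middle, then $\bar u_{ki}=0$ because the second case does not
apply, and $\Delta=u_{kj}|u_{ki}-u_{ij}|>\tau^2/4$. By \eqref{eq:errors}, the
declaration is always correct.

\subsection{Splitting a Set of Vertices}

The rule needs some signs to start from. We obtain them by guessing which
vertex $v$ of a set $W\subseteq S_0$ comes first. The procedure
$\textsc{Split}(W,v)$ maintains a partition of $W$, together with presumed
values of $s$ on all pairs that lie in different parts.

\begin{description}
\item[Step 1:] Begin with the parts $\{v\}$ and $W\setminus\{v\}$, and set
$s(v,i)=-s(i,v)=\bar u_{vi}$.
\item[Step 2:] While there are a part $M$ and a vertex $k\in W\setminus M$ such
that $s(k,\cdot)$ is not constant on $M$, replace $M$ by the level sets of
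$s(k,\cdot)$. Fill in $s$ on the newly separated pairs by the rule of
Section~\ref{sec:rule}.
\item[Step 3:] Now $s$ is constant on $M\times M'$ for any two parts $M,M'$.
List the parts so that $M$ precedes $M'$ whenever this constant is positive.
If no such list exists, report failure.
\end{description}

\subsection{Choosing a Guess and Recursing}

Let $\Pi$ be an ordered partition of $W$. For $j\in J\subseteq W$, let $M$ be
the part containing $j$, and let $J^-$ and $J^+$ consist of the elements of $J$
in earlier and later parts. Define
\begin{equation}
D(\Pi)=\max_{j\in J\subseteq W,\ |J|\le4}
\left|p(J)-\frac{p(J^-\cup\{j\})\;p(J\cap M)\;p(J^+\cup\{j\})}{p_j^2}\right|.
\label{eq:score}
\end{equation}
This score does not refer to any order within the parts, so a guess can be
judged before the parts are processed.

The procedure $\textsc{Order}(W)$ is trivial if $|W|\le1$. Otherwise it runs
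$\textsc{Split}(W,v)$ for every $v\in W$ and keeps the partition with the
smallest empirical score $\widehat D(\Pi)$. It then orders each part
recursively and concatenates the results. There is no backtracking. Fewer than
$n$ calls are nontrivial, so $\textsc{Order}(S_0)$ uses $O(n^6)$ arithmetic
operations once the frequencies $\widehat p(J)$ have been tabulated.

Finally, we take $T$ fresh observations, restrict them to $S_0$, sort them by
the order found, and estimate the transition probabilities by counting.

\section{Accuracy and Exact Recovery}
\label{sec:guarantees}

\begin{thm}\label{thm:learn}
Let $\epsilon,\delta\in(0,1)$, and set $\rho=\epsilon/(9n)$ and
$\tau=(\epsilon/200)^2n^{-9}$. Given
$O(n^{42}\epsilon^{-14}\log(n/\delta))$ independent observations of any
loop-free chain on $n$ vertices, the algorithm runs in polynomial time. With
probability at least $1-\delta$, it returns a loop-free chain whose
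co-occurrence law $\widehat P$ satisfies $\TV(P,\widehat P)\le\epsilon$.
\end{thm}

The proof is in Appendix~\ref{app:learn}. We have chosen short arguments over
small exponents, and the bound is not meant as a guide to practical sample
sizes.

Theorem~\ref{thm:learn} concerns the distribution. To recover the edges we
must allow for the \emph{reverse} of $G$, obtained by reversing every edge and
exchanging $0$ and $\infty$. There can also be partial reversals. Call a
nonempty set $M\subsetneq S$ a \emph{block} if the edges entering $M$ form a
complete bipartite graph, and so do the edges leaving $M$. Explicitly, if
$(k,i)$ and $(k',i')$ are edges entering $M$, then $(k,i')$ is an edge, and
likewise for leaving edges. Edges at the terminals are included. Call $G$
\emph{rigid} if no block contains both ends of an edge.

\begin{thm}\label{thm:exact}
Let $G$ be an acyclic network in which every vertex of $S$ lies on a path from
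$0$ to $\infty$ and has a neighbor in $S$.
\begin{enumerate}
\item[(a)] Suppose $G$ is rigid, and the chain uses each edge of $G$ with
probability at least a known $\gamma>0$. Then $G$ or its reverse can be found
with probability at least $1-\delta$, using time and observations polynomial
in $n$, $1/\gamma$ and $\log(1/\delta)$.
\item[(b)] Suppose $G$ is not rigid. Then some chain with network $G$ has the
same co-occurrence law as a loop-free chain whose network is neither $G$ nor
its reverse.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:exact}. Rigidity is a property of the graph
alone. In part (a) the probabilities may satisfy any number of accidental
equalities or near-equalities, and some pairs of vertices may co-occur with
exponentially small probability.

\section{Limits of the Four-Vertex Criterion}
\label{sec:examples}

\subsection{Three Vertices Are Not Enough}

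Let $S=\{1,2,3,4\}$. Put $u=1$ on the pairs $12,14,34$ and $u=2$ on the pairs
$13,23,24$. Either of the orders $1,2,3,4$ and $2,4,1,3$ can be realized by a
chain with these values and with $p_i=1/10$. Indeed, let $H_{ij}=u_{ij}/10$
when $i$ precedes $j$, and $H_{ij}=0$ otherwise. Take the transition matrix
$A=I-(I+H)^{-1}=H-H^2+H^3$ on $S$, with initial probabilities
$\frac1{10}\one^{\top}(I-A)$ and all remaining mass sent to $\infty$. The
entries of $H^2$ are at most $0.08$, so $A\ge0$. Also $A\le H$, because
$H=A+AH$. Hence the rows and columns of $A$ sum to at most $0.6$, and the
chain is well defined.

By \eqref{eq:product}, every triple has $t=2$ under both orders. But $t(S)=2$
under the first order and $t(S)=4$ under the second. The two chains agree on
all co-occurrences of at most three vertices and have different laws.

\subsection{With Cycles, No Bounded Number Is Enough}

Let $S=\{1,\dots,n\}$ with $n\ge4$. Consider the digraph with the arc $1\to2$,
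arcs in both directions between $i$ and $i+1$ for $2\le i\le n-2$, and one
further arc. This is $n-1\to n$ in the first version and $n\to n-1$ in the
second. Let $E$ be its adjacency matrix, and put
$F=I+\one\one^{\top}+\theta E$. For small $\theta>0$, the transition matrix
$I-F^{-1}$ and initial probabilities $\one^{\top}F^{-1}$ define a chain with
positive stopping probabilities, since at $\theta=0$ all these probabilities
equal $1/(n+1)$.

This chain has Green's matrix $F$ and visits each vertex once on average.
Decomposing at the first visit to $J$ gives
\[
\Pr[Y\cap J\ne\emptyset]=\one^{\top}F_{JJ}^{-1}\one=\frac{\mu_J}{1+\mu_J},
\qquad
\mu_J=\one^{\top}(I+\theta E_{JJ})^{-1}\one=\sum_{r\ge0}(-\theta)^rw_r(J),
\]
where $w_r(J)$ counts the $r$-step walks of the digraph within $J$.

If $J\ne S$, each connected component of $J$ misses $1$ or $n$. On such a
component the two digraphs are equal or are reverses of each other, so $\mu_J$
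is the same in both versions. For $J=S$, the walks that miss $1$ or $n$ are
therefore equinumerous. Walks through both exist only in the first version, and
the unique shortest one has $n-1$ steps. Thus the two values of $\mu_S$ differ
by $(-\theta)^{n-1}+O(\theta^n)$. By inclusion--exclusion, the two chains agree
on all co-occurrences of at most $n-1$ vertices and have different laws.

\section{Discussion and Open Questions}
\label{sec:disc}

For loop-free chains, losing the order of the observations costs at most a
polynomial factor in data and computation. The algorithm needs neither an
initialization nor a sum over permutations. It applies to a network with
cycles when the endpoints of each transmission are observed and each pair of
endpoints has its own loop-free chain, since the pairs can be handled
separately. It also tolerates sensors that miss vertices independently, at
unknown vertex-dependent rates. Such misses preserve \eqref{eq:product} and
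hence the conditional independences in Appendix~\ref{app:four}, so
Theorem~\ref{thm:learn} applies to the law of the detected set.

Two questions remain. The first is whether a polynomial-time algorithm can
succeed with a sample size close to $n^2$, the number of parameters. The second
is whether the set of vertices visited by an arbitrary chain with cycles can be
learned in polynomial time. The second example in
Section~\ref{sec:examples} shows that Theorem~\ref{thm:four} does not extend
to that setting, but it is not a computational lower bound.

\appendix

\section{Proof of Theorem~\ref{thm:four}}
\label{app:four}

We first reduce the theorem to conditional independence at single vertices.
We then show that, for a loop-free chain, independence across any bipartition
can be checked on triples. Write $\dep(U,V)$ for the total variation distance
between the law of $(U,V)$ and the product of its marginals. Write
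$Y_B=Y\cap B$ and $Y_i=\1{i\in Y}$.

\begin{prop}\label{prop:hybrid}
Let $P$ be any law on subsets of $S$, and let $\prec$ be any order. Let $d_j$
be the value of $\dep$ between the parts of $Y$ strictly before and strictly
after $j$, conditionally on $j\in Y$. Then $\TV(P,P_\prec)\le\sum_jp_jd_j$.
\end{prop}

\begin{proof}
List the vertices as $v_1\prec\dots\prec v_n\prec v_{n+1}=\infty$. Define
$P^{(k)}$ as follows: draw $Y$, keep its sorted path up to and including its
first vertex $\succeq v_k$, and continue with the fitted chain. Then
$P^{(1)}=P_\prec$ and $P^{(n+1)}=P$.

The constructions of $P^{(k)}$ and $P^{(k+1)}$ coincide when $v_k\notin Y$.
When $v_k\in Y$, the latter uses the actual successor of $v_k$, and the former
uses a copy of it that is independent of the past. Hence
$\TV(P^{(k)},P^{(k+1)})\le p_{v_k}d_{v_k}$. Sum over $k$.
\end{proof}

Consequently, a law comes from a loop-free chain with topological order $<$ if
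and only if every $d_j$ vanishes for that order. We then say that $Y$ is
\emph{Markov along $<$}. In this form the property is plainly preserved by
reversing the order and by restricting $Y$ to a subset. It is also preserved by
conditioning on $k\in Y$, since for each $j\ne k$ that event concerns only one
side of $j$.

\begin{prop}\label{prop:cut}
Let $Y$ be Markov along $<$ on a set $L\cup R$ of at most $n$ vertices, where
all of $L$ precedes all of $R$. Then
$\dep(Y_L,Y_R)\le2n^2\max_{i\in L,\,j\in R}|\cov(Y_i,Y_j)|$.
\end{prop}

\begin{proof}
Let $a$ be the last vertex of $Y_L$ and $b$ the first vertex of $Y_R$, with
$a=0$ or $b=\infty$ if the set is empty. The sets $Y_L$ and $Y_R$ are
independent given $a$, and also given $b$. Therefore
$\dep(Y_L,Y_R)=\dep(a,b)$.

Let $A$ and $A^*$ be the transition matrices of the chain and of its reversal.
For $j\in R$, the variables $\1{b=j}$ and $Y_j-\sum_{k\in R}Y_kA_{kj}$ have the
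same conditional mean given $Y_L$. Using this and the symmetric statement for
$a$, we obtain, for $i\in L$ and $j\in R$,
\[
c_{ij}:=\cov(\1{a=i},\1{b=j})
=\cov\Big(Y_i-\sum_{l\in L}Y_lA^*_{li},\ Y_j-\sum_{k\in R}Y_kA_{kj}\Big).
\]
Rows of $A$ and $A^*$ sum to at most one, so
$\sum_{L\times R}|c_{ij}|\le4\sum_{L\times R}|\cov(Y_i,Y_j)|$.

Extend $c$ to $i=0$ and $j=\infty$. Its rows and columns then sum to zero, so
its total absolute mass is at most $4\sum_{L\times R}|c_{ij}|$. Half of this
mass is $\dep(a,b)$. The result follows from $|L||R|\le n^2/4$.
\end{proof}

\begin{prop}\label{prop:indep}
Let $Y$ be Markov along $<$ on a disjoint union $B\cup C$ of at most $n$
vertices, where $B$ and $C$ may be interleaved. If
$|p(J)-p(J\cap B)\,p(J\cap C)|\le\zeta$ for all $|J|\le3$, then
$\dep(Y_B,Y_C)\le12n^2\sqrt\zeta$.
\end{prop}

\begin{proof}
We may assume $\zeta>0$, since the case $\zeta=0$ follows by a limit. Put
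$\eta=3n\sqrt\zeta$. If $\eta>1$ the bound is trivial, so let $\eta\le1$.
Delete the vertices with $p_k<\eta$. This changes the joint law of $(Y_B,Y_C)$
by at most $n\eta$, and likewise the product of its marginals. Divide the
remaining vertices into maximal runs, consecutive under $<$, that lie wholly in
$B$ or wholly in $C$.

Let $i<j$ lie in different runs. If one is in $B$ and the other in $C$, then
$|\cov(Y_i,Y_j)|\le\zeta$. Otherwise some remaining vertex $k$ of the opposite
class lies between them. Since $p(\{i,k,j\})=p_{ik}p_{kj}/p_k$,
\[
p(\{i,k,j\})-p_ip_kp_j
=(p_{ik}-p_ip_k)\frac{p_{kj}}{p_k}+p_i(p_{kj}-p_kp_j),
\]
which is at most $2\zeta$ in absolute value. The hypothesis also gives
$|p(\{i,k,j\})-p_{ij}p_k|\le\zeta$. Hence $p_k|\cov(Y_i,Y_j)|\le3\zeta$. In
both cases, $|\cov(Y_i,Y_j)|\le3\zeta/\eta$.

Apply Proposition~\ref{prop:cut} to each run and the union of the runs before
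it. The restricted law is then within $6n^3\zeta/\eta$ of the product of its
laws on the runs. Under that product, the parts in $B$ and $C$ are independent.
Passing to the two marginals costs twice the same amount, so
\[
\dep(Y_B,Y_C)\le18n^3\zeta/\eta+2n\eta=12n^2\sqrt\zeta. \qedhere
\]
\end{proof}

To prove the theorem, fix $j$ and condition on $j\in Y$. The set
$Y\setminus\{j\}$ is still Markov along the true order $<$. Let $B$ and $C$ be
the vertices before and after $j$ in the candidate order $\prec$. By
\eqref{eq:defect}, the hypothesis of Proposition~\ref{prop:indep} holds with
$\zeta=D(\prec)/p_j$. Proposition~\ref{prop:hybrid} now gives
\[
\TV(P,P_\prec)\le\sum_jp_j\cdot12n^2\sqrt{D(\prec)/p_j}
\le12n^3\sqrt{D(\prec)}.
\]

For the last assertion, let $\prec$ be a topological order of the second chain.
Its defect is zero for that chain, and hence for $P$. So $P=P_\prec$. Both laws
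then satisfy \eqref{eq:product} along $\prec$, with the same $p_i$ and
$u_{ij}$. They agree on every $p(J)$, so they are equal. \qed

\section{Proof of Theorem~\ref{thm:learn}}
\label{app:learn}

We show that the correct guess has a small score, and that scores accumulate
additively in the recursion. Assume \eqref{eq:good} throughout.

\begin{prop}\label{prop:split}
If $v$ is the first vertex of $W$ under $<$, then $\textsc{Split}(W,v)$
succeeds, and its output satisfies $D(\Pi)\le8\beta$.
\end{prop}

\begin{proof}
The signs in Step 1 are correct, so by Section~\ref{sec:rule} all later signs
are correct. Sorting one representative of each part by $<$ gives a list of the
kind required in Step 3. Thus the procedure succeeds.

Let $<'$ be the order on $W$ that arranges the parts as in $\Pi$ and uses $<$
within each part. It agrees with $<$ on every pair with a nonzero label. Define
$\bar m$ like $m$, with $\bar u$ in place of $u$. Then
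$\bar m_<(J)=\bar m_{<'}(J)$ for every $J\subseteq W$. Indeed, if either
product is nonzero, its consecutive pairs have nonzero labels, and so the two
orders sort $J$ identically. Labels are constant between any two parts, so in
the notation of \eqref{eq:score},
\[
\bar m_{<'}(J)=\bar m_{<'}(J^-\cup\{j\})\;\bar m_{<'}(J\cap M)\;
\bar m_{<'}(J^+\cup\{j\}).
\]
Hence the difference in \eqref{eq:score} vanishes if each probability is
computed from \eqref{eq:product} with $\bar u$ in place of $u$.

Expand \eqref{eq:product} outward from $j$. Each of the two terms in
\eqref{eq:score} is $p_j$ times a product of at most three factors of the form
$p_au_{ab}\in[0,1]$. Replacing $u$ by $\bar u$ changes each factor by at most
$\beta$, and hence each term by at most $(1+\beta)^3-1\le4\beta$.
\end{proof}

\begin{prop}\label{prop:order}
The order $\prec$ returned by $\textsc{Order}(S_0)$ satisfies
$D(\prec)\le27n^3\tau$.
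\end{prop}

\begin{proof}
On the convex set $0\le x,y,z\le w$, the partial derivatives of $xyz/w^2$ are
bounded in absolute value by $1,1,1,2$. Therefore
$|\widehat D(\Pi)-D(\Pi)|\le6\alpha$ for every $\Pi$. By
Proposition~\ref{prop:split}, the partition chosen in any call has
$D(\Pi)\le8\beta+12\alpha\le9\beta$. This holds whether or not it arose from
the correct guess.

Let $\prec$ be the concatenation of orders $\prec_M$ on the parts of $\Pi$. Fix
$j\in J$ with $|J|\le4$, let $M$ be the part containing $j$, and put
\[
J_0=J\cap M,\qquad a=p(J^-\cup\{j\})/p_j,\qquad b=p(J^+\cup\{j\})/p_j.
\]
Apply \eqref{eq:score} to $J$, $J^{\preceq j}$ and $J^{\succeq j}$. Their
probabilities are within $D(\Pi)$ of
\[
ab\,p(J_0),\qquad a\,p(J_0^{\preceq j}),\qquad b\,p(J_0^{\succeq j}),
\]
respectively. All six numbers lie in $[0,p_j]$, and $a,b\le1$. Substituting in
\eqref{eq:defect} yields
\[
D(\prec)\le3D(\Pi)+\max_MD(\prec_M).
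\]
The recursion has depth less than $n$, so $D(\prec)\le27n\beta$.
\end{proof}

Now take the parameters in the theorem. Then
$\alpha=\Theta(\epsilon^7n^{-21})$, which gives the stated sample size. Let
$P^0$ be the law of $Y\cap S_0$, which also comes from a loop-free chain. We
have $\TV(P,P^0)\le3n\rho=\epsilon/3$. By Theorem~\ref{thm:four} and
Proposition~\ref{prop:order},
\[
\TV(P^0,P^0_\prec)\le12n^3\sqrt{27n^3\tau}<\epsilon/3.
\]

It remains to account for the counting step. With probability at least
$1-\delta/2$, the fresh observations estimate each of the at most $(n+1)^2$
numbers $f_{ij}$ to within $\alpha$. Let $A'$ be the fitted transition matrix
of $P^0_\prec$, and $\widehat A$ its estimate. Couple the two chains until they
first disagree. This gives
\[
\TV(P^0_\prec,\widehat P)
\le\frac12\sum_ip_i\sum_j|A'_{ij}-\widehat A_{ij}|
\le\sum_{i,j}|f_{ij}-\widehat f_{ij}|\le(n+1)^2\alpha\le\epsilon/3.
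\]
The middle inequality uses the fact that the rows of $A'$ and $\widehat A$ are
the normalized rows of $f$ and $\widehat f$. Adding the three errors completes
the proof. \qed

\section{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

\subsection{Rigid Networks}

Put $\kappa=\gamma^2/(20n^3)$. The main step is the following.

\begin{prop}\label{prop:rigid}
Under the hypotheses of part (a), if $D(\prec)\le\gamma^5\kappa^3/6$, then
$\prec$ or its reverse is a topological order of the edges within $S$.
\end{prop}

This suffices. Run the algorithm with $\rho=\gamma/3$ and
$\tau=\gamma^5\kappa^3/(162n^3)$. Every $p_i$ is at least $\gamma$, so $S_0=S$,
and Proposition~\ref{prop:order} gives the required defect. Sorting by $\prec$
then produces the true path for every observation, or the reversed path for
every observation. With probability at least $1-\delta/2$, a further
$O(\gamma^{-1}\log(n/\delta))$ observations use every edge.

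We rely on three classical results. A \emph{module} of an undirected graph is
a set of vertices such that each outside vertex is adjacent to all or none of
them. A graph is \emph{prime} if its only nonempty modules are single vertices
and the whole vertex set.
\begin{enumerate}
\item[(G1)] Color the edges of a complete graph on at least two vertices so
that no triangle has three colors. Then the vertices can be partitioned into at
least two parts so that a single color joins any two parts, and at most two
colors occur between parts \cite{gallai,gyarfas}.
\item[(G2)] In a prime graph on at least four vertices, any two edges are
linked by a sequence of edges in which each consecutive two form an induced
three-vertex path \cite{gallai}.
\item[(S)] If a graph on at least two vertices and its complement are both
connected, then the graph contains an induced four-vertex path \cite{seinsche}.
\end{enumerate}

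For the rest of this subsection, labels are obtained by rounding the
\emph{exact} values $u_{ij}$ at scale $\kappa$, and $s$ denotes the
corresponding signed labels. Thus $|\bar u_{ij}-u_{ij}|\le n^2\kappa/2$, values
within $\kappa$ of each other have the same label, and a nonzero label implies
$u_{ij}>\kappa$. An edge of $G$ within $S$ has $u_{ij}\ge p_{ij}\ge\gamma$, so
its label is nonzero.

\begin{prop}\label{prop:block}
Let $\emptyset\ne M\subsetneq S$. If $s(k,\cdot)$ is constant on $M$ for each
$k\in S\setminus M$, then $M$ is a block.
\end{prop}

\begin{proof}
Let $O=\{0\}\cup(S\setminus M)$ and $H=A+A^2+\cdots$, with $\infty$ omitted.
For $k,i\in S$ we have $H_{ki}=p_iu_{ki}\1{k<i}$, and $H_{0i}=p_i$. Put $c_0=1$,
and let $c_k$ be the positive part of the constant $s(k,\cdot)$. Then $H_{OM}$
differs from the rank-one matrix $(c_kp_i)$ by a matrix whose absolute row sums
are at most $n^3\kappa/2$.

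Let $A^M$ be the transition matrix, within $M$, of the restricted chain
$Y\cap M$. Then $(I+H_{MM})^{-1}=I-A^M$. From $H=A+AH$ we get
\[
A_{OM}=(I-A_{OO})\,H_{OM}\,(I-A^M).
\]
The two outer factors have absolute row sums at most $2$. So $A_{OM}$ is
entrywise within $2n^3\kappa=\gamma^2/10$ of a matrix of rank at most one, and
its $2\times2$ minors are at most $0.6\gamma^2$ in absolute value.

If $(k,i)$ and $(k',i')$ were entering edges and $(k,i')$ were not an edge,
there would be a minor equal to $A_{ki}A_{k'i'}\ge\gamma^2$. This is
impossible. For leaving edges, apply the same argument to the reversed chain,
which uses its edges with the same probabilities.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Recall that $p_i\ge\gamma$ and $u_{ij}\le1/\gamma$. Dividing \eqref{eq:defect}
by $\prod_{i\in J}p_i$, and applying it once for a triple and twice for a
quadruple, gives
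\begin{equation}
|m_<(J)-m_\prec(J)|\le2D(\prec)/\gamma^4\le e:=\gamma\kappa^3/3
\qquad(|J|\le4). \label{eq:close}
\end{equation}
Color a pair of vertices of $S$ \emph{white} if its label is zero. Otherwise
color it \emph{red} if $<$ and $\prec$ agree on it, and \emph{blue} if they
disagree. Suppose, for a contradiction, that $G$ has both a red and a blue edge.

\medskip\noindent\emph{Triangles.}
We claim that a triangle with a red and a blue pair has no white pair, and that
its two pairs $ki,kj$ of the same color satisfy $s(k,i)=s(k,j)$.

Let a red and a blue pair meet at $i$. Then $i$ is the middle vertex in exactly
one of the two orders. Let $j$ be the middle in the other order, and let $k$ be
the third vertex. By \eqref{eq:close}, $u_{ij}|u_{ki}-u_{kj}|\le e$. Since
$u_{ij}>\kappa$, the pairs $ki$ and $kj$ have the same label, which is nonzero.
The vertex $k$ is extreme in both orders, so these pairs also have the same
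color and the same sign. This proves the claim.

\medskip\noindent\emph{Both colors are connected.}
Let $M$ be the component of the graph of blue pairs that contains a blue edge
of $G$. Take $k\in S\setminus M$ and a blue pair $ij$ in $M$. By the claim,
$ki$ and $kj$ are both white, or both red with equal signed labels. So
$s(k,\cdot)$ is constant on $M$. Proposition~\ref{prop:block} and rigidity
force $M=S$. In the same way, the red pairs connect $S$.

No triangle has three colors, so we may choose a partition as in (G1) with as
few parts as possible. The two colors between parts must be red and blue. Let
$\Gamma$ be the graph on the parts whose edges are the red connections. Both
$\Gamma$ and its complement are connected, so by (S) it contains an induced
four-vertex path. It is prime, since a nontrivial module could be merged into
one part. Its complement is then prime as well.

\medskip\noindent\emph{All labels between parts are equal.}
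Choose one vertex from each part. Apply (G2) to $\Gamma$ and to its complement.
By the claim on triangles, the red pairs of chosen vertices share a label $x$,
and the blue pairs share a label $y$.

Name the chosen vertices of an induced four-vertex path $1<2<3<4$. The only
permutations of four elements whose inversions form a path are $2,4,1,3$ and
its reverse, so $\prec$ arranges these vertices in one of those two ways.
Applying \eqref{eq:close} to $\{1,2,3\}$, $\{1,3,4\}$ and $\{1,2,3,4\}$ gives
\[
|u_{12}u_{23}-u_{12}u_{13}|\le e,\qquad
|u_{13}u_{34}-u_{13}u_{14}|\le e,\qquad
|u_{12}u_{23}u_{34}-u_{24}u_{14}u_{13}|\le e.
\]
Therefore $u_{13}u_{14}|u_{12}-u_{24}|\le3e/\gamma=\kappa^3$, and so
$|u_{12}-u_{24}|\le\kappa$. The pairs $12$ and $24$ have different colors,
whence $x=y$. Replacing one chosen vertex leaves some chosen pair unchanged. It
follows that all pairs in different parts have one label $x>0$.

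\medskip\noindent\emph{The parts are intervals of $<$.}
Suppose that $i<j$ lie in a part $M$ and that the set
$K=\{k\notin M:i<k<j\}$ is nonempty. For $k\in K$, the pairs $ik$ and $kj$ have
the same color. So $k$ lies between $i$ and $j$ under $\prec$ too, and that
color is determined by whether the two orders agree on $ij$. Some part is
joined to $M$ in the other color, and this part avoids $K$.

Now let $l$ belong to any part that avoids $M\cup K$. It is not between $i$ and
$j$ under $<$. Since $li$ and $lj$ have the same color, it is not between them
under $\prec$ either. Hence $lk$ has the same color as $li$ for every $k\in K$.
The parts that meet $M\cup K$ therefore form a nontrivial module of $\Gamma$,
contradicting primality.

\medskip\noindent\emph{Conclusion.}
Let $M$ be the union of the first two parts under $<$. There are at least four
parts, so $M\ne S$. We have $s(k,i)=-x$ for all $i\in M$ and
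$k\in S\setminus M$, so $M$ is a block by Proposition~\ref{prop:block}. It
contains vertices $i<j$ with $u_{ij}>0$. A directed path from $i$ to $j$ exists
and stays inside the interval $M$. Thus $M$ contains an edge, contradicting
rigidity.
\end{proof}

\subsection{Networks That Are Not Rigid}

Let $M$ be a block containing an edge. Write the entering edges as $B\times U$
and the leaving edges as $V\times C$, where $U,V\subseteq M$. There is no path
outside $M$ from $C$ to $B$, not even one of length zero. Indeed, some vertex
of $U$ leads within $M$ to some vertex of $V$, so such a path would close a
cycle. In particular, every path meets $M$ in at most one segment.

Form $G'$ by reversing the edges within $M$ and replacing the entering and
leaving edges by $B\times V$ and $U\times C$. By the preceding observation,
$G'$ is acyclic. Reversing the segment in $M$ is a bijection between the paths
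from $0$ to $\infty$ in $G$ and those in $G'$, and it preserves vertex sets.

In either network, the uniform law on these paths is a Markov chain that uses
every edge. Its transition probability on an edge $(i,j)$ is $N_j/N_i$, where
$N_i$ counts the paths from $i$ to $\infty$. These two chains have the same
co-occurrence law.

We have $G'\ne G$, because an edge within $M$ was reversed. To compare $G'$
with the reverse of $G$, take $k\in S\setminus M$ and an edge joining $k$ to
another vertex of $S$. If that vertex is outside $M$, the edge keeps its
direction in $G'$. Otherwise $k$ lies in exactly one of $B$ and $C$, and all
edges between $k$ and $M$ point the same way in $G'$ as in $G$. In both cases
$G'$ differs from the reverse of $G$. \qed

\end{document}
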